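# Adam Converges Without a Large β₂: Where the Phase Boundary Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2026) showed that, on a fixed class of finite sums, Adam converges when $\beta_2$ is close to 1 and $\beta_1<\sqrt{\beta_2}$, and can diverge when $\beta_2$ is small. Their convergence region shrinks to the corner $(1,1)$ as $\beta_1\to1$. We determine where the boundary between the two phases actually ends. Under random shuffling it ends at $\beta_2=0$: every $\beta_2\in(0,1)$ gives convergence once $\beta_1$ is close enough to 1. Under with-replacement sampling from $n\ge4$ mini-batches, with small stepsizes and in dimension at least two, it ends at
$$\beta_2=(1-3/n)^2 .$$
At or above this value, a large $\beta_1$ gives convergence on the whole class. Below it, every large $\beta_1$ admits a divergent instance, even with arbitrarily small relative gradient noise. The critical value does not depend on the smoothness, the noise level, the dimension or Adam's $\epsilon>0$. Neither the gradients nor the noise are assumed bounded.

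## 1 Introduction

We study Adam (Kingma and Ba, 2015) on the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $f_i$ is the loss on the $i$-th mini-batch. Reddi et al. (2018) showed that Adam can fail if the problem is chosen after the hyperparameters. Zhang et al. (2022, 2026) fixed the problem class first and found a phase transition in the $(\beta_1,\beta_2)$ plane. Their sufficient condition for convergence under with-replacement sampling is
$$\beta_1<\sqrt{\beta_2},\qquad \beta_2\ge1-c\,(1-\beta_1^n)/n^5. \tag{1.1}$$
They regard a large $\beta_2$ as necessary, and they expect the true boundary to resemble that of (1.1) (Zhang et al., 2026, Remarks 1 and 8).

In this picture, more momentum demands a larger $\beta_2$, and the boundary runs into the corner $(1,1)$. However, neither their convergence theorems nor their divergence theorem reaches any other point of the edge $\beta_1=1$. This leads to our question.

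> *Where does the critical boundary meet the edge $\beta_1=1$? That is, for which $\beta_2$ can momentum alone make Adam converge on a fixed problem class?*

The answer is explicit, and it depends on how the data are sampled.

- **Convergence for large $\beta_1$.** Momentum suffices for every $\beta_2\ge(1-3/n)^2$ under with-replacement sampling (Theorem 3.1), and for every $\beta_2>0$ under shuffling (Theorem 3.2). The required $\beta_1$ and the size of the limiting neighborhood are independent of $\epsilon$.
- **Divergence for large $\beta_1$.** Under with-replacement sampling, Adam can diverge whenever $(1-3/n)\beta_1\ge\sqrt{\beta_2}$, however weak the noise is (Theorem 3.3).
- **An exact critical point.** The two with-replacement regions meet at $(1,(1-3/n)^2)$ and have a common tangent there (Corollary 3.4). Below this point, the same problem and hyperparameters can give convergence with shuffling and divergence with replacement.
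- **Proof difficulties.** When $\beta_1>\sqrt{\beta_2}$, neither Adam's update nor its mean is bounded uniformly in $\epsilon$. Moreover, $1/\sqrt{v_k}$ does not concentrate when $\beta_2$ is small. We instead factor the mean update into a gain and a slightly biased gradient. Above the threshold, a large gain forces a small bias.

## 2 Preliminaries

### 2.1 Review of Adam

Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$, $x_1\in\mathbb R^d$, $m_0=0$ and $v_0\ge0$. With all operations taken coordinatewise, Adam is
$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)\nabla f_{\tau_k}(x_k),&
v_k&=\beta_2v_{k-1}+(1-\beta_2)\nabla f_{\tau_k}(x_k)^2,\\
U_k&=m_k/(\sqrt{v_k}+\epsilon),& x_{k+1}&=x_k-\eta_kU_k .
\end{aligned}
$$
We use the two sampling schemes of Zhang et al. (2026).

- **Algorithm 1 (with replacement).** The $\tau_k$ are independent and uniform on $\{1,\dots,n\}$, and $\eta_k=\eta_0/\sqrt k$.
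- **Algorithm 2 (shuffling).** Each epoch of $n$ steps uses a permutation of $\{1,\dots,n\}$, and $\eta_k=\eta_0/\sqrt{\lceil k/n\rceil}$.

Write $S_T=\sum_{k\le T}\eta_k$. We also keep their class $\mathcal F^n_{L,D_0,D_1}(\mathbb R^d)$, which is defined by two assumptions.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 2.** $\sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0$ for all $x$.

The case $D_0=0$, $D_1=n$ is noiseless. We measure stationarity by
$$\mathcal M(x)=\frac{\|\nabla f(x)\|^2}{\sqrt{D_1\|\nabla f(x)\|^2+D_0}+\epsilon}.$$
Apart from $\epsilon$, this is comparable to the measure used by Zhang et al. As in their work, convergence means convergence to a neighborhood of critical points when $D_0>0$.

### 2.2 Related Works

**The phase diagram.** Shi et al. (2021) found the transition in $\beta_2$ for RMSProp, and Zhang et al. (2022, 2026) extended it to Adam. Their convergence results require $\beta_1<\sqrt{\beta_2}$. Condition (C2) in the divergence proof of Zhang et al. (2026) excludes $\beta_1$ near 1.

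**Large momentum.** The closest positive results are those of Guo et al. (2021), Jiang et al. (2023) and Li et al. (2023). The idea that a large $\beta_1$ can compensate for an arbitrary $\beta_2$ comes from this line of work. The first two papers assume that the preconditioner is bounded above and below. The third assumes bounded or sub-Gaussian noise. Applied to Adam, these results need $1-\beta_1$ to shrink with the ratio of $\epsilon$ to a gradient bound, so they give no fixed $\beta_1$ for the class $\mathcal F^n_{L,D_0,D_1}$. We determine exactly when this dependence can be removed.

**Counterexamples.** Wang and Klabjan (2022) give unconstrained stochastic counterexamples, and Toint (2023) gives a deterministic one with constant stepsize. Heilman and Mohanty (2026) cover every $(\beta_1,\beta_2)\in[0,1)^2$ using the slopes $(2+s,-1,-1)$, with $s$ small depending on the hyperparameters. The constant $D_1$ of these slopes grows like $s^{-2}$. We borrow the slopes and pad them with zeros, and our construction keeps $D_1$ fixed. Ferbach et al. (2026) bound the first moment of Adam's update under sparse gradients when $\beta_1^2<\beta_2$.

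**Tools.** The mean update in Section 4 is, up to sign, the Adam vector field of Dereich and Jentzen (2024). Dereich et al. (2025) relate its bias to asymmetry of the noise. Our averaging argument uses the Poisson equation method (Benveniste et al., 1990), and we localize by a stopping time as Li et al. (2023) do.

## 3 Main Results

For $n\ge3$, put
$$q=1-\frac3n,\qquad \varrho=\frac{q\,\beta_1}{\sqrt{\beta_2}} .$$

### 3.1 Convergence Results

**Theorem 3.1 (Algorithm 1).** *Let $n\ge3$ and $\varrho<1$, and suppose that*
$$\psi_1:=\frac{2^{18}(1-\beta_1)^2}{\beta_2^3(1-\beta_2)^{5/2}\min\{1-\varrho,\,1-\beta_2\}}\le\frac1{2\sqrt d\,\max\{1,D_1\}} .$$
*Fix $f\in\mathcal F^n_{L,D_0,D_1}(\mathbb R^d)$, $\epsilon>0$, $x_1$ and $v_0$. There are $C,c>0$ such that, for every sufficiently small $\eta_0$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-C\eta_0^c$ and*
$$\frac1{S_T}\sum_{k\le T}\eta_k\,\mathbb E[\mathcal M(x_k)\mathbf 1_{\mathcal E}]\le\mathcal O\Big(\frac{\log^2T}{\sqrt T}\Big)+8\psi_1\sqrt{dD_0}.$$
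*If $D_0=0$, then $\liminf_k\|\nabla f(x_k)\|=0$ almost surely on $\mathcal E$.*

**Remark 1: the choice of $\beta_1$.** Fix $\beta_2$ and let $\beta_1\to1$. If $\beta_2>q^2$, then $\psi_1=\mathcal O((1-\beta_1)^2)$. If $\beta_2=q^2$, then $\varrho=\beta_1$ and $\psi_1=\mathcal O(1-\beta_1)$. In both cases the hypothesis eventually holds and the neighborhood shrinks to zero.

**Theorem 3.2 (Algorithm 2).** *Let $\beta_2\in(0,1)$ be arbitrary, and suppose that*
$$\psi_2:=\frac{32\,n^2(1-\beta_1)^2}{\beta_2^n\sqrt{1-\beta_2}}\quad\text{satisfies}\quad\psi_2\sqrt d\,D_1\le\frac12 .$$
*For every $f\in\mathcal F^n_{L,D_0,D_1}(\mathbb R^d)$, all $\epsilon,\eta_0>0$, every initialization and every sequence of permutations,*
$$\frac1{S_T}\sum_{k\le T}\eta_k\,\mathcal M(x_k)\le\mathcal O\Big(\frac1{\sqrt T}\Big)+2\psi_2\sqrt{dD_0}.$$
*If $D_0=0$, then $\nabla f(x_k)\to0$.*

The constants hidden in the $\mathcal O(\cdot)$ terms of both theorems may depend on $\epsilon$ and $\eta_0$.

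### 3.2 Divergence Results

**Theorem 3.3 (Algorithm 1).** *Let $n\ge4$, $d\ge2$, $D_1>n$, $D_0\ge0$ and $L,\epsilon,B>0$. Let $K$ be a compact subset of $\{(\beta_1,\beta_2)\in(0,1)^2:\varrho\ge1\}$. There are $f\in\mathcal F^n_{L,D_0,D_1}(\mathbb R^d)$, with positive components, and $x_1$ with the following property. For every $(\beta_1,\beta_2)\in K$, with probability tending to 1 as $\eta_0\to0$,*
$$\|\nabla f(x_k)\|\ge B\quad\text{and}\quad f(x_{k+1})\ge BS_k\qquad\text{for all }k\ge1 .$$
*On this event $f(x_k)\to\infty$ and $\|x_k\|\to\infty$.*

To combine the results, fix $n\ge4$, $d\ge2$ and $L,\epsilon>0$. Call $(\beta_1,\beta_2)$ **safe for $D_1$** if, for every $f\in\mathcal F^n_{L,0,D_1}(\mathbb R^d)$ and every $x_1$,
$$\lim_{\eta_0\to0}\mathbb P\big(\liminf_k\|\nabla f(x_k)\|=0\big)=1 .$$

**Corollary 3.4 (the end of the boundary).** *For Algorithm 1 and $\beta_2\in(0,1)$, the following are equivalent:*

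1. *$\beta_2\ge(1-3/n)^2$.*
2. *For some $D_1>n$, all $\beta_1$ close enough to 1 are safe.*
3. *For every $D_1>n$, all $\beta_1$ close enough to 1 are safe.*
4. *For every $D_1>n$, some $\beta_1\in[0,1)$ is safe.*

*Moreover, for each $D_1>n$ there are a constant $C$ and a neighborhood of $(1,q^2)$ in which a pair is*
$$\text{safe if }\sqrt{\beta_2}\ge q\beta_1+C(1-\beta_1)^2,\qquad\text{unsafe if }\sqrt{\beta_2}\le q\beta_1 . \tag{3.1}$$
*For Algorithm 2, statements 2–4 hold for every $\beta_2\in(0,1)$.*

**Remark 2: why the number 3 appears.** Suppose that only $r$ mini-batches have a nonzero gradient in some coordinate. A run of $j$ other batches has probability $(1-r/n)^j$, and it multiplies $m/\sqrt v$ by $(\beta_1/\sqrt{\beta_2})^j$. The mean gain is therefore unbounded as $\epsilon\to0$ once $(1-r/n)\beta_1\ge\sqrt{\beta_2}$. The gain does harm only if there is a bias to amplify, and three is the smallest number of nonzero values that can sum to zero without being symmetric. Under shuffling, such runs are shorter than $2n$.

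**Remark 3: too much momentum.** Let $\sqrt{\beta_2}=q(1-t)$ with $t>0$ small. By (3.1), $\beta_1=1-2t$ is safe, while every $\beta_1\ge1-t$ is unsafe.

**Remark 4: batch size.** The critical value is $0.49$ for $n=10$ and about $0.999$ for $n=6000$. Its logarithm is asymptotic to $-6/n$, which is proportional to the batch size for a fixed dataset. To first order, this agrees with the rescaling rule $\beta_2\mapsto\beta_2^{B_2/B_1}$ of Marek et al. (2025) for changing the batch size from $B_1$ to $B_2$.

## 4 Key Lemmas for the Convergence Result in Theorem 3.1

**Notation.** Put $a=1-\beta_1$, $b=1-\beta_2$, $a_t=a\beta_1^t$ and $b_t=b\beta_2^t$. A *profile* is a vector $g\in\mathbb R^n$, and $\bar g$ denotes its mean. The profile of coordinate $l$ is $\mathbf g_l(x)=(\partial_lf_i(x))_{i\le n}$. For independent uniform indices $\iota_0,\iota_1,\dots$, define the mean update
$$\Phi_\epsilon(g)=\mathbb E\Big[\frac{m}{\sqrt v+\epsilon}\Big],\qquad m=\sum_{t\ge0}a_tg_{\iota_t},\quad v=\sum_{t\ge0}b_tg_{\iota_t}^2 . \tag{4.1}$$
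It is continuous in $(g,\beta_1,\beta_2)$ and symmetric in the entries of $g$. It satisfies $\Phi_\epsilon(sg)=\Phi_{\epsilon/s}(g)$ for $s>0$. Let $\mathbf\Phi(x)=(\Phi_\epsilon(\mathbf g_l(x)))_{l\le d}$, and let $\mathbb E_k$ denote expectation given $\tau_1,\dots,\tau_{k-1}$.

**Step I: the mean update is a descent direction.** The threshold $\varrho=1$ enters through the following estimate.

**Lemma 4.1.** *If $n\ge3$, $\varrho<1$ and $\psi_1\le1/2$, then for all $g\in\mathbb R^n$ and $\epsilon>0$,*
$$\bar g\,\Phi_\epsilon(g)\ge\frac{\bar g^2-\psi_1\|g\|_\infty^2}{4(\|g\|_\infty+\epsilon)} .$$

To sum over coordinates, let $G_l=\|\mathbf g_l(x)\|_\infty$ and $\sigma^2=D_1\|\nabla f(x)\|^2+D_0$. Then $\sum_lG_l^2\le\sigma^2$, so
$$\sum_l\frac{G_l^2}{G_l+\epsilon}\le\frac{\sqrt d\,\sigma^2}{\sigma+\epsilon}\le\sqrt d\,\big(D_1\mathcal M(x)+\sqrt{D_0}\big).$$
Hence, whenever $\psi\ge0$ and $\psi\sqrt d\,D_1\le1/2$,
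$$\sum_l\frac{(\partial_lf(x))^2-\psi G_l^2}{4(G_l+\epsilon)}\ge\frac{\mathcal M(x)}8-\frac{\psi\sqrt{dD_0}}4 . \tag{4.2}$$

**Step II: Adam follows its mean update.** Put $M_k=2+\|\nabla f(x_k)\|$ and $h_k=\log(M_k/\eta_k)$.

**Lemma 4.2.** *Consider Algorithm 1 with any $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Assume that the $\nabla f_i$ are Lipschitz and that Assumption 2 holds. Let $F$ have a Lipschitz gradient, with $\|\nabla F\|/(1+\|\nabla f\|)$ bounded.*

*There are $\theta\in(0,1)$ and $C$, independent of $k$ and $\eta_0$, such that the following holds for all small $\eta_0$. We have $M_{k+1}\le2M_k$, and there are variables $Y_k$, determined by $\tau_1,\dots,\tau_{k-1}$, with*
$$|Y_k-F(x_k)|\le C\eta_kM_k^2h_k, \tag{4.3}$$
$$\big|\mathbb E_kY_{k+1}-Y_k+\eta_k\langle\nabla F(x_k),\mathbf\Phi(x_k)\rangle\big|\le Ch_k\Big(\eta_k^2M_k^{3-\theta}+\frac{\eta_kM_k^2}k\Big). \tag{4.4}$$

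## 5 Proof of Lemma 4.1

The case $g=0$ is trivial. By scaling and symmetry, assume $1=|g_1|\ge|g_2|\ge\dots\ge|g_n|$. Put
$$\delta=|g_3|,\qquad w=|\bar g|+\sqrt\delta,\qquad \kappa=\frac{63\,a}{b\beta_2}.$$
The condition $\psi_1\le1/2$ gives $\kappa\le1/4$. Hence $\beta_1\ge1-b/8\ge\beta_2^{1/8}$.

**Step I: a Laplace representation.** Multiply the identity
$$e^{-r\sqrt v}=\int_0^\infty\frac{r\,e^{-r^2/(4\lambda)}}{2\sqrt\pi\lambda^{3/2}}\,e^{-\lambda v}\,d\lambda$$
by $e^{-\epsilon r}$ and integrate over $r>0$. This gives
$$\frac1{\sqrt v+\epsilon}=\int_0^\infty e^{-\lambda v}\nu(\lambda)\,d\lambda,\qquad \nu(\lambda)=\frac1{\sqrt{\pi\lambda}}\int_0^\infty2z\,e^{-z^2-2\epsilon\sqrt\lambda z}\,dz .$$
Thus $\sqrt\lambda\,\nu(\lambda)$ is nonincreasing, $\nu(\lambda)\le(\pi\lambda)^{-1/2}$, and $\int\nu=1/\epsilon$. Define
$$\varphi_s(x)=xe^{-sx^2},\quad N(s)=\frac1n\sum_i\varphi_s(g_i),\quad Q(s)=\frac1n\sum_ie^{-sg_i^2},\quad \mathcal L(\lambda)=\prod_{t\ge0}Q(\lambda b_t).$$
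By independence of the indices,
$$\Phi_\epsilon(g)=\int_0^\infty\sum_{t\ge0}a_tN(\lambda b_t)\,\frac{\mathcal L(\lambda)}{Q(\lambda b_t)}\,\nu(\lambda)\,d\lambda . \tag{5.1}$$
Since $Q$ is nonincreasing, $\mathcal L(\lambda)/Q(\lambda b_t)\le\mathcal L(\lambda)/Q(\lambda b_0)=\mathcal L(\beta_2\lambda)$.

Let $J(\lambda)$ be the number of $t\ge0$ with $\lambda b_t>1$. Define a weight $W$ and the *gain* $\zeta$ by
$$W(\lambda)=\beta_1^{J(\lambda)}\nu(\lambda),\qquad \zeta=\int_0^\infty\mathcal L(\lambda)W(\lambda)\,d\lambda .$$
The function $\sqrt\lambda\,W(\lambda)$ is nonincreasing. A change of variables therefore gives
$$\int H(c\lambda)W(\lambda)\,d\lambda\le c^{-1/2}\int H(\lambda)W(\lambda)\,d\lambda\qquad(H\ge0,\ 0<c\le1). \tag{5.2}$$

**Step II: the third largest entry controls the bias.** We claim that
$$\big|N(s)-\bar g\,Q(s)\mathbf 1_{s\le1}\big|\le7w\min\{s,s^{-1/4}\}. \tag{5.3}$$
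Note first that $|g_1+g_2|\le n(|\bar g|+\delta)\le nw$.

*Case $s\le1$.* The function $x-\varphi_s(x)$ is odd and $3s$-Lipschitz on $[-1,1]$. Pair $g_1$ with $g_2$, and use $|g_i|\le w$ for $i\ge3$. This gives $|N(s)-\bar g|\le6sw$. Also $|\bar g|(1-Q(s))\le sw$.

*Case $s>1$.* We have $|\varphi_s|\le\frac12s^{-1/2}$ everywhere, and $|\varphi_s'(x)|\le2s^{-1/2}$ for $|x|\ge\frac12$. Use the derivative bound if $|g_1+g_2|\le\frac12$, and the uniform bound otherwise. In both cases
$$|\varphi_s(g_1)+\varphi_s(g_2)|\le2|g_1+g_2|\,s^{-1/2}.$$
For $i\ge3$ we have $|\varphi_s(g_i)|\le\min\{\delta,s^{-1/2}\}\le\sqrt\delta\,s^{-1/4}$. Hence $|N(s)|\le3ws^{-1/4}$, which proves (5.3).

Now fix $\lambda$ and write $J=J(\lambda)$. We have $\lambda b_{J+j}\le\beta_2^j$ for $j\ge0$, and $\lambda b_{J-1-j}>\beta_2^{-j}$ for $0\le j<J$. Since $\beta_1\ge\beta_2^{1/8}$,
$$\sum_ta_t\min\{\lambda b_t,(\lambda b_t)^{-1/4}\}\le\frac{a\beta_1^J}b+a\beta_1^{J-1}\sum_{j\ge0}\beta_2^{j/8}\le\frac{9a\beta_1^J}{b\sqrt{\beta_2}} .$$
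Insert (5.3) into (5.1). Because $\sum_{t\ge J}a_t=\beta_1^J$, the main term is $\zeta\bar g$. Bounding the error by (5.2) with $c=\beta_2$ gives
$$|\Phi_\epsilon(g)-\zeta\bar g|\le\zeta\kappa\,(|\bar g|+\sqrt\delta).$$
Since $\kappa\le1/4$ and $\kappa|\bar g|\sqrt\delta\le\bar g^2/4+\kappa^2\delta$, we obtain
$$\bar g\,\Phi_\epsilon(g)\ge\zeta\Big(\frac{\bar g^2}2-\kappa^2\delta\Big). \tag{5.4}$$

**Step III: the same entry controls the gain.** For $\lambda\le1$ we have $J=0$ and $\mathcal L(\lambda)\ge e^{-\lambda}$. Since $\nu$ is nonincreasing,
$$\zeta\ge\int_0^1e^{-\lambda}\nu\ge(1-e^{-1})\int_0^\infty e^{-\lambda}\nu\ge\frac1{2(1+\epsilon)} . \tag{5.5}$$

For an upper bound on $\delta\zeta$, we may assume $\delta>0$. Let $\tilde q=\max\{q,\beta_2\}$ and
$$H(\lambda)=\prod_{t\ge0}\big(\tilde q+(1-\tilde q)e^{-\lambda b_t}\big).$$
Three entries of $g$ have modulus at least $\delta$, so $\mathcal L(\lambda)\le H(\delta^2\lambda)$. By (5.2), $\delta\zeta\le\int HW$.

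On the set $\{J=j\}$, keep only the first $j$ factors of $H$. Using $e^{-x}\le1/x$ and $(1-\tilde q)/\tilde q\le b/\beta_2$, we get
$$H\le\tilde q^{\,j}\prod_{i\ge0}(1+b\beta_2^{i-1})\le\frac{e\,\tilde q^{\,j}}{\beta_2}.$$
This set lies in $(0,1/b_j]$, so $\nu$ has integral at most $2/\sqrt{\pi b_j}$ on it. Therefore
$$\int HW\le\frac{2e}{\sqrt\pi\,\beta_2\sqrt b}\sum_{j\ge0}\Big(\frac{\tilde q\beta_1}{\sqrt{\beta_2}}\Big)^j\le A:=\frac7{\beta_2\sqrt b\,\min\{1-\varrho,b\}} .$$
Also $\int HW\le1/\epsilon$ and $A\ge1$, so $\delta\zeta\le2A/(1+\epsilon)$. Since $8\kappa^2A\le\psi_1$, the lemma follows from (5.4) and (5.5). ∎

## 6 Proof of Lemma 4.2

Constants in this section do not depend on $k$ or on $\eta_0\le1/2$.

**Step I: the update is sublinear in the gradient.** Choose $\theta\in(0,1)$ and $\Lambda\in(1,2]$ with $\Lambda\beta_1\beta_2^{-\theta/2}<1$ and $\Lambda^2\beta_2<1$. We prove by induction that $M_{j+1}/M_j\in[\Lambda^{-1},\Lambda]$.

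Suppose this holds for $j<k$. By Assumption 2, the numbers $d_t=|\partial_lf_{\tau_{k-t}}(x_{k-t})|$ satisfy $d_t\le C\Lambda^tM_k$. Hence $|m_{l,k}|$ and $\sqrt{v_{l,k}}$ are at most $CM_k$, and
$$|U_{l,k}|\le\sum_{t<k}\frac{a_td_t}{\sqrt{b_t}\,d_t+\epsilon}\le\sum_{t<k}a_tb_t^{-\theta/2}(d_t/\epsilon)^{1-\theta}\le CM_k^{1-\theta}. \tag{6.1}$$
Thus $|M_{k+1}-M_k|\le C\eta_0M_k$, which closes the induction for small $\eta_0$.

**Step II: a corrector.** Start the scalar moment recursions at $z=(m,v)$, and feed them independent uniformly chosen entries of a fixed profile $g$. Let $u_t(g,z)$ be the expected update at step $t\ge1$.

Suppose that $|m|$, $\sqrt v$, $\|g\|_\infty$ and $\|g'\|_\infty$ are at most $M$, where $M\ge1$. Put $r=\max\{\beta_1,\sqrt{\beta_2}\}$. Then:

- $|u_t|$ and $|\Phi_\epsilon|$ are at most $M/\epsilon$.
- $|u_t(g,z)-\Phi_\epsilon(g)|\le CM^2r^t$. To see this, couple with a copy started from the stationary law in (4.1). After $t$ steps, the two values of $m$, and the two values of $\sqrt v$, differ by at most $2Mr^t$. The update is $CM$-Lipschitz in $(m,\sqrt v)$.
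- $u_t(\cdot,z)$ and $\Phi_\epsilon$ are $CM$-Lipschitz. Indeed, replacing $g$ by $g'$ changes both $m$ and $\sqrt v$ by at most $\|g-g'\|_\infty$.

Define $\Psi(g,z)=\sum_{t\ge1}(u_t(g,z)-\Phi_\epsilon(g))$. Splitting the sum at any integer $H\ge1$ gives
$$|\Psi(g,z)|\le C(MH+M^2r^H),\qquad|\Psi(g,z)-\Psi(g',z)|\le C\big(MH\|g-g'\|_\infty+M^2r^H\big). \tag{6.2}$$

**Step III: the corrected potential.** Let $\Psi_k$ and $\Psi_k'$ be the vectors with coordinates
$$\Psi\big(\mathbf g_l(x_k),(m_{l,k-1},v_{l,k-1})\big)\quad\text{and}\quad\Psi\big(\mathbf g_l(x_k),(m_{l,k},v_{l,k})\big).$$
The Markov property gives
$$\mathbb E_k[U_k+\Psi_k']=\mathbf\Phi(x_k)+\Psi_k . \tag{6.3}$$
Apply (6.2) with $M=CM_k$ and $H=\lceil h_k/\log(1/r)\rceil$, so that $r^H\le\eta_k/M_k$. Together with (6.1), this yields
$$\|\Psi_k\|+\|\Psi_k'\|\le CM_kh_k,\qquad\|\Psi_{k+1}-\Psi_k'\|\le C\eta_kM_k^{2-\theta}h_k .$$

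Set $Y_k=F(x_k)-\eta_k\langle\nabla F(x_k),\Psi_k\rangle$, which satisfies (4.3). Writing $F_k'=\nabla F(x_k)$, we have
$$
\begin{aligned}
Y_{k+1}-Y_k={}&-\eta_k\langle F_k',U_k+\Psi_k'-\Psi_k\rangle+\mathcal O(\eta_k^2\|U_k\|^2)+(\eta_k-\eta_{k+1})\langle F_k',\Psi_k'\rangle\\
&+\eta_{k+1}\langle F_k'-F_{k+1}',\Psi_k'\rangle+\eta_{k+1}\langle F_{k+1}',\Psi_k'-\Psi_{k+1}\rangle .
\end{aligned}
$$
By (6.3), the first term has conditional mean $-\eta_k\langle F_k',\mathbf\Phi(x_k)\rangle$. The third term is $\mathcal O(\eta_kM_k^2h_k/k)$. Each of the other three is $\mathcal O(\eta_k^2M_k^{3-\theta}h_k)$. This proves (4.4). ∎

## 7 Proof of the Convergence Result in Theorem 3.1

Lemma 4.1 and (4.2) give
$$\langle\nabla f(x),\mathbf\Phi(x)\rangle\ge\frac{\mathcal M(x)}8-\frac{\psi_1\sqrt{dD_0}}4 . \tag{7.1}$$
Apply Lemma 4.2 to $F=f-f^*+1$. Since $\|\nabla f\|^2\le2L(f-f^*)$, we have $M_k^2\le CF(x_k)$. Define
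$$k_*=\inf\{k:M_k>\eta_k^{-1/2-\theta/8}\},\qquad\mathcal E=\{k_*=\infty\}.$$
For small $\eta_0$ we have $k_*>1$, and $h_k\le C\log(1/\eta_k)$ for $k\le k_*$. By (4.3), after decreasing $\eta_0$,
$$\tfrac12F(x_k)\le Y_k\le\tfrac32F(x_k)\qquad(k\le k_*).$$

**The descent inequality.** Let $k<k_*$, so that $\eta_kM_k^{2-\theta}\le\eta_k^{\theta/4}$. We bound the two errors in (4.4).

- If $\|\nabla f(x_k)\|\le1$, the first error is at most $C\eta_k^2\log(1/\eta_k)$.
- Otherwise $M_k\le C\mathcal M(x_k)$. The first error is then at most $C\eta_k^{1+\theta/4}\log(1/\eta_k)\mathcal M(x_k)$, which is at most $\eta_k\mathcal M(x_k)/16$ for small $\eta_0$.
- The second error is at most $\gamma_kY_k$, where $\gamma_k=C\eta_k\log(1/\eta_k)/k$.

Consequently,
$$\mathbb E_kY_{k+1}\le(1+\gamma_k)Y_k-\frac{\eta_k\mathcal M(x_k)}{16}+\frac{\psi_1\sqrt{dD_0}}4\eta_k+C\eta_k^2\log\frac1{\eta_k}.$$
For small $\eta_0$ we have $\prod_k(1+\gamma_k)\le2$. Divide by $\prod_{j\le k}(1+\gamma_j)$ and sum up to the stopping time:
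$$
\begin{aligned}
&\frac12\mathbb E\,Y_{(T+1)\wedge k_*}+\frac1{32}\sum_{k\le T}\eta_k\mathbb E[\mathcal M(x_k)\mathbf 1_{k<k_*}]\\
&\qquad\le\frac32F(x_1)+\frac{\psi_1\sqrt{dD_0}}4S_T+C\sum_{k\le T}\eta_k^2\log\frac1{\eta_k}.
\end{aligned}\tag{7.2}
$$
The last sum is $\mathcal O(\log^2T)$, so dividing by $S_T$ gives the stated bound. The claim for $D_0=0$ follows from Fatou's lemma.

**The probability of $\mathcal E$.** The right side of (7.2) is at most $C(1+S_T)$, uniformly in small $\eta_0$. On the event $\{T/2<k_*\le T\}$ we have $Y_{k_*}\ge M_{k_*}^2/C\ge\eta_T^{-1-\theta/4}/C$. Since $\eta_TS_T\le2\eta_0^2$, Markov's inequality gives
$$\mathbb P(T/2<k_*\le T)\le C\eta_T^{1+\theta/4}(1+S_T)\le C\eta_T^{\theta/4}.$$
Summing over $T=2,4,8,\dots$ yields $\mathbb P(\mathcal E^c)\le C\eta_0^{\theta/4}$. ∎

**Remark 5: one dimension is different.** Inequalities (5.4) and (5.5) use only $\kappa\le1/4$. If $d=1$ and $D_0=0$, then $\bar g^2\ge\|g\|_\infty^2/D_1$, so they imply (7.1) once also $\kappa^2D_1\le1/4$. A large $\beta_1$ then works for every $\beta_2\in(0,1)$. The threshold therefore cannot be detected on scalar examples with $D_0=0$, such as the one of Zhang et al.

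## 8 Proof of the Divergence Results

Let $p^s=(2+s,-1,-1,0,\dots,0)\in\mathbb R^n$, which has mean $s/n$, and let $\mathbf 1=(1,\dots,1)$.

### 8.1 An Arbitrarily Fast Uphill Drift

**Lemma 8.1.**

*(a) For all $\beta_1,\beta_2$ and $\epsilon>0$, we have $\Phi_\epsilon<0$ on the segment from $p^0$ to $-\mathbf 1$.*

*(b) For $K$ as in Theorem 3.3, there is $\alpha\in(0,1]$ such that $\Phi_\epsilon(p^s)\to-\infty$ as $\epsilon\to0$, uniformly over $s\in[0,\alpha]$ and $(\beta_1,\beta_2)\in K$.*

*Proof.* (a) Condition on all indices except $\iota_t$ in (4.1). Lag $t$ then contributes $\frac{a_t}n\sum_i\chi(g_i)$, where
$$\chi(x)=\frac{x}{\sqrt{v'+b_tx^2}+\epsilon}\quad\text{for some }v'\ge0 .$$
The function $\chi$ is odd and nondecreasing, and $\chi(x)/x$ strictly decreases on $x>0$.

A profile on the segment has at least two negative entries $-z_i$. It has at most one positive entry, and that entry is at most $\sum z_i$. Since $\sum\chi(z_i)>\chi(\sum z_i)$, we get $\sum_i\chi(g_i)<0$.

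(b) For $e\ge0$, let $\widehat\Phi_e(p^s)$ be the expectation in (4.1), with $e$ in place of $\epsilon$, conditioned on $\iota_0\le3$. Under this conditioning $v\ge b$, so $\widehat\Phi$ is continuous up to $e=0$. The argument in (a) gives $\widehat\Phi_e(p^0)<0$ for all $e\ge0$. By compactness, $\widehat\Phi_e(p^0)\le-c<0$ for $e\in[0,1]$ and $(\beta_1,\beta_2)\in K$.

Passing from $p^0$ to $p^s$ changes $m$ and $\sqrt v$ by at most $s$, and $|m|\le2$ for $p^0$. Therefore
$$\widehat\Phi_e(p^s)\le-c+\frac{3s}b\quad(e\le1),\qquad\widehat\Phi_e(p^s)\le\frac{3s}e\quad(e>1).$$
Conditioning on the first lag whose index is at most 3 gives the exact formula
$$\Phi_\epsilon(p^s)=\frac3n\sum_{j\ge0}\varrho^j\,\widehat\Phi_{e_j}(p^s),\qquad e_j=\epsilon\beta_2^{-j/2}.$$
For $\epsilon\le1$, let $j_0$ be the last $j$ with $e_j\le1$. Then
$$\sum_{j>j_0}\frac{\varrho^j}{e_j}\le\varrho^{j_0+1}\sum_{i\ge0}q^i=\frac n3\varrho^{j_0+1}.$$
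Choose $\alpha\in(0,1]$ with $3\alpha/b\le c/2$ and $\alpha n\varrho\le c/4$ on $K$. Since $\varrho\ge1$, for $s\le\alpha$ we obtain
$$\Phi_\epsilon(p^s)\le\frac3n\Big(-\frac c2\sum_{j\le j_0}\varrho^j+\frac c4\varrho^{j_0}\Big)\le-\frac{3c}{4n}(j_0+1).$$
Finally, $j_0\to\infty$ uniformly on $K$ as $\epsilon\to0$. ∎

### 8.2 From Drift to Divergence

The construction uses two coordinates. The first carries nearly all of the gradient and descends at about unit speed. The second is noisy and climbs much faster. We rotate the roles of the mini-batches along the second coordinate so that Assumption 2 holds globally.

**Lemma 8.2.** *Let $K\subset[0,1)\times(0,1)$ be compact, and let $\alpha\in(0,1]$ and $\varsigma,G>0$. Suppose that*
$$-\Phi_\epsilon(\varsigma Gp^s)\ge V_*:=\frac{16n}{\varsigma\alpha}\qquad\text{for all }s\in[0,\alpha]\text{ and }(\beta_1,\beta_2)\in K .$$
*Then the conclusion of Theorem 3.3 holds on $K$ with $B=G$, for every $D_1>n(1+9\varsigma^2)$.*

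*Proof.* It suffices to treat $d=2$ and $D_0=0$, since extra coordinates can be left unused.

**Step I: a rotating profile.** Consider the polygonal path $-\mathbf 1\to p^0\to p^\alpha$. By Lemma 8.1(a) and the hypothesis, $-\Phi_\epsilon(\varsigma G\,\cdot)$ has a positive lower bound on this path, uniformly on $K$.

Define a Lipschitz map $\pi:[0,1]\to\mathbb R^n$ that traverses the path on $[0,\ell]$, equals $p^\alpha$ on $[\ell,1-\ell]$, and returns to $-\mathbf 1$ along the path on $[1-\ell,1]$. Extend it to $\mathbb R$ by $\pi_i(y+1)=\pi_{i+1}(y)$, with indices modulo $n$. Then $\|\pi\|_\infty\le3$, and
$$V(y)=-\Phi_\epsilon(\varsigma G\pi(y))$$
is positive, Lipschitz and 1-periodic. Put $\Theta(y)=\int_0^ydz/V(z)$. Choose $\ell$ so small that, throughout $K$,
$$\Theta(1)\le\frac2{V_*},\qquad\mu:=\frac1n\sum_i\int_0^1\pi_i\ge\frac\alpha{2n}.$$
Let $H_i(y)=\int_0^y\pi_i$. The function $H_i(y)-\mu y$ is $n$-periodic, so $|H_i(y)-\mu y|\le6n$.

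**Step II: the problem.** For $\omega>0$, let $\phi(z)=z+1/\omega$ for $z\ge0$ and $\phi(z)=e^{\omega z}/\omega$ for $z\le0$. Define
$$f_i(u,y)=G\,\phi\big(u+\varsigma H_i(y)\big),\qquad\nabla f_i(u,y)=G\,\phi'\big(u+\varsigma H_i(y)\big)\,\big(1,\varsigma\pi_i(y)\big).$$
These functions are positive and have Lipschitz gradients. Since $\log\phi'$ is $\omega$-Lipschitz, the $n$ values of $\phi'$ at any point differ by a factor of at most $e^{12n\varsigma\omega}$. Thus
$$\sum_i\|\nabla f_i\|^2\le n(1+9\varsigma^2)\,e^{24n\varsigma\omega}\,(\partial_uf)^2\le D_1\|\nabla f\|^2$$
for small $\omega$.

To reach any prescribed $L>0$, replace $f_i(x)$ by $Rf_i(x/R)$ with $R$ large. In the variable $x/R$ this only replaces $\eta_0$ by $\eta_0/R$, and it preserves both asserted inequalities. We may therefore analyze $R=1$.

**Step III: the trajectory.** First run Adam with $\phi'$ replaced by 1, starting from $(u_1,0)$. The two coordinates then evolve separately. The $u$-update is at most $(1-\beta_2^k)^{-1/2}$, so $u_{T+1}\ge u_1-S_T-1$ for small $\eta_0$.

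For the $y$-coordinate, apply Lemma 4.2 to the components $\varsigma GH_i$, with $F=\Theta$. Here the gradients are bounded and $F'\mathbf\Phi=-1$. Summing (4.4) and using (4.3) gives
$$\Theta(y_{T+1})=S_T+\sum_{k\le T}\xi_k+\mathcal O\big(\sqrt{\eta_0}\,(1+S_T)\big),$$
where the martingale differences $\xi_k=Y_{k+1}-\mathbb E_kY_{k+1}$ satisfy $|\xi_k|\le C\eta_k\log(1/\eta_k)$.

The Hájek–Rényi–Chow inequality (Chow, 1960) states that, for square-integrable martingale differences and positive nondecreasing numbers $c_k$,
$$\mathbb P\Big(\sup_T\frac{|\sum_{k\le T}\xi_k|}{c_T}>t\Big)\le\frac1{t^2}\sum_k\frac{\mathbb E\xi_k^2}{c_k^2}.$$
Take $c_k=1+S_k$ and $t=1/4$. Since $\sum_k\eta_k/(1+S_k)^2\le1$, the right side is $\mathcal O(\sqrt{\eta_0})$. Hence, with probability tending to 1, we have $\Theta(y_{T+1})\ge(S_T-1)/2$ for all $T$.

Since $\Theta(y)\le(y+1)\Theta(1)$, on this event
$$y_{T+1}\ge\frac{V_*}4S_T-C_1,\qquad C_1=1+\max_K\frac1{2\Theta(1)} .$$
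Choose $u_1=1+\varsigma(\mu C_1+6n)$. Because $\varsigma\mu V_*/4\ge2$,
$$u_{T+1}+\varsigma H_i(y_{T+1})\ge S_T\qquad\text{for all }i\text{ and }T\ge0 .$$
This trajectory never leaves the region where $\phi'=1$, so it is the true Adam trajectory. Along it, $\partial_uf=G$ and $f(x_{T+1})\ge GS_T$. ∎

### 8.3 Proofs of Theorem 3.3 and Corollary 3.4

**Theorem 3.3.** Choose $\varsigma>0$ with $n(1+9\varsigma^2)<D_1$, and take $\alpha$ from Lemma 8.1(b). Since $\Phi_\epsilon(\varsigma Gp^s)=\Phi_{\epsilon/(\varsigma G)}(p^s)$, the hypothesis of Lemma 8.2 holds for all large $G\ge B$. ∎

**Corollary 3.4.** Theorem 3.1 and Remark 1 show that statement 1 implies statement 3. Statement 3 clearly implies statements 2 and 4.

Suppose that $\beta_2<q^2$. By Theorem 3.3, every $\beta_1\ge\sqrt{\beta_2}/q$ is unsafe for every $D_1>n$. So statement 2 fails.

The remaining values of $\beta_1$ lie in the compact set $K=[0,\sqrt{\beta_2}/q]\times\{\beta_2\}$. By Lemma 8.1(a) and continuity, there are $\alpha\in(0,1]$ and $c>0$ with $\Phi_1(p^s)\le-c$ on $K$ for $s\in[0,\alpha]$. Apply Lemma 8.2 with $\varsigma=16n/(\alpha c)$ and $G=\epsilon/\varsigma$. For $D_1>n(1+9\varsigma^2)$ these values are unsafe too, so statement 4 fails.

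Near $(1,q^2)$, the hypothesis of Theorem 3.1 holds as soon as $1-\varrho\ge C(1-\beta_1)^2$ for a suitable $C$. Together with Theorem 3.3, this gives (3.1). The statement about Algorithm 2 follows from Theorem 3.2. ∎

## 9 Limitations and Future Directions

- **The role of $\epsilon$.** We need $\epsilon>0$, whereas Zhang et al. allow $\epsilon=0$ in their region. Our conditions on $(\beta_1,\beta_2)$ and our neighborhood sizes are free of $\epsilon$. The constants in the decaying terms, and the admissible $\eta_0$ in Theorem 3.1, are not.
- **Large stepsizes.** Theorem 3.1 requires a small $\eta_0$ and holds on an event of high probability. We do not know whether a guarantee for every $\eta_0$ has the same threshold.
- **How large $\beta_1$ must be.** We have not optimized $\psi_1$ or $\psi_2$. For fixed $\beta_2$, Theorem 3.2 asks for $1-\beta_1$ to be exponentially small in $n$.
- **Convex problems.** The instance in Theorem 3.3 is nonconvex, and it depends on $K$ and $\epsilon$. We have not determined the endpoint for convex components.

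## 10 Conclusions

Adam's convergence region extends well past the curve $\beta_1=\sqrt{\beta_2}$, and momentum can take over the role usually assigned to a large $\beta_2$. Under shuffling it can do so for every $\beta_2>0$. Under with-replacement sampling and small stepsizes, it can do so exactly when $\beta_2\ge(1-3/n)^2$. For large $n$, this means that the second moment must remember about one sixth of an epoch.

## Appendix A. Proof of Theorem 3.2

Fix $k\ge2n$ with $\beta_1^k\le a$, and fix a coordinate $l$. Write $g=\mathbf g_l(x_k)$, $G=\|g\|_\infty$, $m=m_{l,k}$, $v=v_{l,k}$ and $P=1/(\sqrt v+\epsilon)$. We measure the effect of the moving iterate by
$$e_{l,k}^2=\sum_{t<k}(a_t+b_t)\big(\partial_lf_{\tau_{k-t}}(x_{k-t})-g_{\tau_{k-t}}\big)^2+\beta_2^kv_{l,0}.$$

**The two moments.** A sum of $g_{\tau_j}-\bar g$ over a full epoch is zero. Over part of an epoch, its modulus is at most $\frac12\sum_i|g_i-\bar g|\le nG/2$. Every sum over consecutive times therefore has modulus at most $nG$. Summation by parts and Jensen's inequality give
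$$|m-\bar g|\le naG+\beta_1^kG+e_{l,k}\le2naG+e_{l,k}.$$
Every index occurs in the last $2n$ steps. With $c_0=\sqrt b\,\beta_2^n$, the triangle inequality in weighted $\ell^2$ gives
$$c_0G-e_{l,k}\le\sqrt v\le G+e_{l,k}.$$
If $e_{l,k}\le c_0G/2$, then $\frac1{2(G+\epsilon)}\le P\le\frac2{c_0(G+\epsilon)}$. Otherwise $|\bar g|\le G\le2e_{l,k}/c_0$. Since $P\le1/\epsilon$, in both cases
$$P\bar g^2\ge\frac{\bar g^2}{2(G+\epsilon)}-Ce_{l,k}^2,\qquad P(m-\bar g)^2\le\frac{\psi_2G^2}{2(G+\epsilon)}+Ce_{l,k}^2 .$$

**Descent.** As in Guo et al. (2021), we use the identity $2\bar gm=\bar g^2+m^2-(m-\bar g)^2$. Since $Pm^2\ge\epsilon U_{l,k}^2$, summing over $l$ and applying (4.2) gives
$$\langle\nabla f(x_k),U_k\rangle\ge\frac{\mathcal M(x_k)}8-\frac{\psi_2\sqrt{dD_0}}4+\frac\epsilon2\|U_k\|^2-C\sum_le_{l,k}^2 .$$
By Cauchy–Schwarz, $\|x_k-x_{k-t}\|^2\le t\sum_{j=k-t}^{k-1}\eta_j^2\|U_j\|^2$. The stepsizes are nonincreasing and $\sum_t(a_t+b_t)t^2<\infty$. Smoothness therefore gives
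$$\sum_{k\le T}\eta_k\sum_le_{l,k}^2\le C+C\sum_{j\le T}\eta_j^3\|U_j\|^2 .$$

Insert these bounds into
$$f(x_{k+1})\le f(x_k)-\eta_k\langle\nabla f(x_k),U_k\rangle+\tfrac L2\eta_k^2\|U_k\|^2$$
and sum over $k$. Beyond a deterministic time $k_0$, we have $\frac L2\eta_k+C\eta_k^2\le\epsilon/4$. The first $k_0$ steps contribute a bounded amount, because only finitely many index sequences are possible. Hence
$$\sum_{k\le T}\eta_k\Big(\frac{\mathcal M(x_k)}8+\frac\epsilon4\|U_k\|^2\Big)\le C+\frac{\psi_2\sqrt{dD_0}}4S_T,$$
which proves the stated bound.

If $D_0=0$, both series on the left converge. Consider the shortest block of steps that starts at $k$ and has total stepsize at least 1. As $k\to\infty$, the minimum of $\mathcal M$ on this block tends to zero. By Cauchy–Schwarz, so does the diameter of its iterates. Smoothness then gives $\nabla f(x_k)\to0$. ∎

## References

- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
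- Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11:107–111, 1960.
- S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
- S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- D. Ferbach, C. Paquette, G. Gidel, K. Everett and E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298, 2026.
- Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
- S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- Y. Jiang, J. Liu, D. Xu and D. P. Mandic. UAdam: unified Adam-type algorithmic framework for non-convex stochastic optimization. arXiv:2305.05675, 2023.
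- D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.
- M. Marek, S. Lotfi, A. Somasundaram, A. G. Wilson and M. Goldblum. Small batch size training for language models: when vanilla SGD works, and why gradient accumulation is wasteful. 2025.
- S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- N. Shi, D. Li, M. Hong and R. Sun. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.
- Ph. L. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv:2308.00720, 2023.
- R. Wang and D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. 2022.
- Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.
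- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
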